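# Sharp worst-case decay of singular values in compound Krylov subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compound Krylov methods of Autio and Hannukainen build a reduced basis for a parametric linear system by truncating singular value decompositions. In experiments, the singular values of their projected linearisation matrices appear to decay exponentially. We show that the worst-case decay is algebraic and determine its exponent. Let the coefficient matrix be a linear combination of $s\ge3$ positive semidefinite matrices that sum to the identity, and let the right-hand side be a unit vector. With exact projections, at most $6s\,\delta^{-p}$ of these singular values are at least $\delta\in(0,1]$, where $p=2\log(s-1)/\log(4s)$. The exponent is attained by finite element discretisations of Poisson's equation on a square, with constant load and $s$ materials arranged in suitable fine checkerboards. Before discretisation, it is also attained by one fixed partition whose interfaces accumulate at a single point. We deduce that, in the worst case over checkerboards, compound Krylov methods with a constant cut-off tolerance converge only algebraically in the subspace dimension $m$, although the Kolmogorov widths are $O(\exp(-cm^{1/(s-1)}))$.

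## 1. Introduction

Let $A_1,\dots,A_s\in\mathbb R^{n\times n}$ be symmetric positive semidefinite matrices satisfying
$$A_1+\dots+A_s=I. \tag{1.1}$$
Let $b\in\mathbb R^n$ be a unit vector, $a>1$, and $S=[1,a]^s$. We study reduced basis methods for the problem: given $\sigma\in S$, find $x(\sigma)$ such that
$$A(\sigma)x(\sigma)=b,\qquad A(\sigma)=\sum_{i=1}^s\sigma_iA_i. \tag{1.2}$$
Such systems arise when a diffusion problem with $s$ materials is discretised by the finite element method (FEM) and preconditioned by the Laplacian, see Section 2.2. We assume throughout that $s\ge3$.

Good subspaces for (1.2) are known to exist. Bachmayr and Cohen [4] showed that subspaces of dimension $m$ can achieve the error $O(\exp(-cm^{1/(s-1)}))$, whatever the geometry of the materials. They also proved exponential convergence for the symmetric $2\times2$ checkerboard. Contrast-independent estimates for disjoint inclusions are given in [5]. With two parameters, a single Krylov subspace suffices [7].

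Autio and Hannukainen [2] construct their subspaces by linearisation. The *compound Krylov subspace* $CK_j$ is spanned by all vectors $A_{i_k}\cdots A_{i_1}b$ with $k<j$. The $s^k$ products of length $k$ are the columns of the *linearisation matrix* $L_k$. The directions that are new at step $k$ are described by the *projected linearisation matrix*
$$B_k=(I-\Pi_k)L_k,\qquad B_0=b, \tag{1.3}$$
where $\Pi_k$ is the orthogonal projection onto $CK_k$. To limit the dimension, the methods of [2] discard singular values below a cut-off tolerance $\delta$. Their success in experiments is attributed to exponential decay of the singular values after projection, and proving this decay is posed as an open problem in [2, Section 6]. The estimates of [4] do not decide it. They concern $A(\sigma)^kb$, in which all orderings of a product are summed, whereas $L_k$ keeps every ordering separate.

We determine how much decay holds under (1.1). Let $d(\delta)$ be the total number of singular values of $B_0,B_1,\dots$ that are at least $\delta$, and put
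$$p=\frac{2\log(s-1)}{\log(4s)}. \tag{1.4}$$
For $s=3,4,8,16$, this is approximately $0.56$, $0.79$, $1.12$, $1.30$. There are three results.

1. **Upper bound.** Every system satisfying (1.1) has $d(\delta)\le 6s\,\delta^{-p}$ for $0<\delta\le1$ (Theorem 3.5).
2. **Lower bound.** For each such $\delta$, some finite element problem on a checkerboard of $s$ materials has $d(\delta)\ge s^{-1}\delta^{-p}$ (Theorem 4.7). One fixed partition, with interfaces accumulating at a point, gives $d(\delta)=\delta^{-p+o(1)}$ for the continuous problem (Theorem 4.9).
3. **Cost of the methods.** In the worst case over checkerboards, all four truncated variants in [2] converge only algebraically in the subspace dimension. This holds for every choice of the order and of a constant tolerance (Theorem 5.5).

In our examples each material fills many cells. They do not contradict the experiments in [2], whose checkerboards have a few cells and one parameter per cell.

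The proofs use ideas from the theory of composites. Spaces generated by all ordered products occur in Milton's field equation recursion [9]. We rewrite these products using the reflection that underlies the Eyre–Milton iteration [6]. The extremal geometries come from inserting small discs on widely separated scales, which is Milton's construction for realising the coherent potential approximation [8], see also [3]. The orthogonality relations that we obtain are those of free probability, whose link to the coherent potential approximation was made in another setting by Neu and Speicher [10]. The results of [3, 8] concern effective coefficients, which again involve sums over orderings. Our main task is therefore a lower bound for all linear combinations of the ordered products.

Section 2 fixes the setting. The upper bound is proved in Section 3, and the examples are constructed in Section 4. Section 5 treats the truncated methods, and Section 6 lists what remains open.

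## 2. Background

In this section, we write (1.2) in terms of projections, describe the model problem, and recall the facts on subspace methods that are needed later.

### 2.1. Systems in projection form

Let $\mathcal H$ be a real Hilbert space, and let $\chi_1,\dots,\chi_s$ be orthogonal projections in $\mathcal H$ that sum to the identity. Let $\mathcal V\subset\mathcal H$ be a closed subspace with orthogonal projection $P$. We consider
$$A_i=P\chi_i|_{\mathcal V},\qquad b\in\mathcal V,\qquad\|b\|=1. \tag{2.1}$$
Every family satisfying (1.1) has this form, by Naimark's dilation. Indeed, take $\mathcal H=(\mathbb R^n)^s$ with its block projections, and identify $\mathbb R^n$ with its image under the isometry $v\mapsto(A_1^{1/2}v,\dots,A_s^{1/2}v)$. We also allow infinite-dimensional $\mathcal V$. A matrix is then a finite row of vectors.

A vector $g\in\mathbb R^s$ is identified with the operator $\sum_ig(i)\chi_i$. These operators multiply componentwise, and $A(g)=Pg$ on $\mathcal V$. The *reflection*
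$$R=2P-I$$
is a symmetric isometry with $R^2=I$ and $PR=P$.

### 2.2. Application in FEM

Let $\Omega=(0,1)^2$ be partitioned into measurable sets $\Omega_1,\dots,\Omega_s$, called *materials*. Let $V$ be $H^1_0(\Omega)$ or a finite element subspace of it. The model problem, which is Example 1 of [2], is to find $u_\sigma\in V$ with
$$\sum_{i=1}^s\sigma_i\int_{\Omega_i}\nabla u_\sigma\cdot\nabla v=\int_\Omega fv\qquad\text{for all }v\in V. \tag{2.2}$$
We take $f$ to be the positive constant for which $\|\nabla u_{(1,\dots,1)}\|_{L^2}=1$.

Problem (2.2) has the form (2.1), with $\mathcal H=L^2(\Omega;\mathbb R^2)$, $\mathcal V=\nabla V$, $b=\nabla u_{(1,\dots,1)}$, and $\chi_i$ the multiplication by the indicator of $\Omega_i$. The split preconditioner of [2] amounts to choosing an orthonormal basis of $\mathcal V$, so norms and singular values agree with those used there.

We call the case $V=H^1_0(\Omega)$ the *continuous problem*. In a *checkerboard problem*, each $\Omega_i$ is a union of cells of a uniform square grid, and $V$ is the piecewise linear finite element space on a uniform triangulation refining that grid.

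### 2.3. Subspace methods

The subspace (Galerkin) solution from $V'\subset\mathcal V$ has the relative error
$$e(V',\sigma)=\min_{v\in V'}\frac{\|x(\sigma)-v\|_{A(\sigma)}}{\|x(\sigma)\|_{A(\sigma)}}.$$
If $V'$ contains the Krylov subspace $K_j(A(\sigma),b)$, the standard Conjugate Gradient estimate gives
$$e(V',\sigma)\le2\rho^j,\qquad\rho=\frac{\sqrt a-1}{\sqrt a+1}. \tag{2.3}$$

The space $K_j(A(\sigma),b)$ is spanned by the vectors $(A(\sigma)-\sigma_sI)^kb$, $k<j$. These are homogeneous polynomials of degree $k$ in the $s-1$ variables $\sigma_i-\sigma_s$, and together they have at most $j^{s-1}$ coefficients. This is the count in [4, Proposition 3.2]. Hence, for every $m\ge1$, some $V'$ of dimension at most $m$ satisfies
$$\sup_{\sigma\in S}e(V',\sigma)\le2\rho^{\lfloor m^{1/(s-1)}\rfloor}. \tag{2.4}$$

Following [2], we write $L(C)=[A_1C\ \cdots\ A_sC]$ for a matrix $C$. Then $L_k=L^k(b)$, and
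$$L_k(g_k\otimes\cdots\otimes g_1)=A(g_k)\cdots A(g_1)b\qquad\text{for }g_1,\dots,g_k\in\mathbb R^s. \tag{2.5}$$

## 3. Projected Linearisation Matrices

In this section, we bound the singular values of $B_k$ for every system of the form (2.1). Since $I-\Pi_k$ removes all shorter products, we may replace a product by any polynomial with the same leading term. We use a noncommutative analogue of the monic Chebyshev polynomial.

### 3.1. Chebyshev linearisation

For $g\in\mathbb R^s$, let $\tilde g$ be the vector obtained by subtracting from each entry the mean of the entries.

**Lemma 3.1.** *Let $l\ge0$, $k\ge1$, $v\in CK_{l+1}$, and $g_1,\dots,g_k\in\mathbb R^s$. Then*
$$A(g_k)\cdots A(g_1)v-2^{1-k}P(R\tilde g_k)\cdots(R\tilde g_1)v\in CK_{l+k}.$$

*Proof.* The difference $A(g)-A(\tilde g)$ is a multiple of the identity, so we may assume that $g_t=\tilde g_t$ for all $t$. Use $PR=P$ and expand the remaining $k-1$ factors $R=2P-I$. Choosing $2P$ in each factor gives $2^{k-1}A(g_k)\cdots A(g_1)v$. In every other term, at least two adjacent vectors merge into their componentwise product. Such a term is a product of at most $k-1$ operators $A(\cdot)$ applied to $v$, and so lies in $CK_{l+k}$. ∎

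**Lemma 3.2.** *Let $E$ be a matrix with columns in $CK_{l+1}$, and let $k\ge1$. In both the spectral and the Frobenius norm,*
$$\|(I-\Pi_{l+k})L^k(E)\|\le2\Big(\frac{s-1}{4s}\Big)^{k/2}\|E\|.$$

*Proof.* Let $e_1,\dots,e_s$ be the unit vectors of $\mathbb R^s$, and put $T(C)=[R\tilde e_1C\ \cdots\ R\tilde e_sC]$. By Lemma 3.1,
$$(I-\Pi_{l+k})L^k(E)=2^{1-k}(I-\Pi_{l+k})PT^k(E).$$
Since $\sum_i\tilde e_i^{\,2}=(1-1/s)I$, we have $\|T(C)\|_F^2=(1-1/s)\|C\|_F^2$ and
$$T(C)T(C)^T=\sum_iR\tilde e_iCC^T\tilde e_iR\le(1-1/s)\|C\|_2^2\,I.$$
Applying either relation $k$ times gives the claim. ∎

Next, we introduce the vectors on which the rest of the analysis is based. Fix $h_1,\dots,h_{s-1}\in\mathbb R^s$ such that the vectors $h_\nu/\sqrt s$, together with $(1,\dots,1)/\sqrt s$, form an orthonormal basis. Then
$$\sum_ih_\nu(i)=0,\qquad\frac1s\sum_ih_\nu(i)h_{\nu'}(i)=\delta_{\nu\nu'},\qquad\sum_\nu h_\nu(i)^2=s-1. \tag{3.1}$$

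**Definition 3.3.** A *word* $\alpha$ is a finite sequence of letters from $\{1,\dots,s-1\}$. Its length is $|\alpha|$, and $\beta\gamma$ denotes concatenation. The *Chebyshev vectors* are defined by
$$w_\emptyset=b,\qquad w_{\nu\alpha}=Rh_\nu w_\alpha .$$

From $2P=I+R$, $R^2=I$, and (3.1), we obtain
$$2Pw_{\nu\alpha}=w_{\nu\alpha}+h_\nu w_\alpha,\qquad\sum_{|\alpha|=k}\|w_\alpha\|^2=(s-1)^k. \tag{3.2}$$

**Lemma 3.4.** *Let $k\ge1$. Then $CK_k=\operatorname{span}\{Pw_\alpha:|\alpha|<k\}$. The nonzero singular values of $B_k$ are those of the matrix with columns*
$$2(4s)^{-k/2}(I-\Pi_k)Pw_\alpha,\qquad|\alpha|=k.$$

*Proof.* The first claim follows from Lemma 3.1 by induction. For the second, apply $B_k$ to the $k$-fold Kronecker products of the orthonormal basis above. By (2.5) and Lemma 3.1, a product containing the constant vector is mapped to zero. The remaining products are mapped to $2^{1-k}s^{-k/2}(I-\Pi_k)Pw_\alpha$. ∎

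Combining the first claim with (3.2) gives an inclusion that we use several times:
$$\chi_i\,CK_k\subset\operatorname{span}\{\chi_iw_\alpha:|\alpha|<k\}. \tag{3.3}$$

### 3.2. Upper bound

**Theorem 3.5.** *For every system of the form (2.1) and every $k\ge0$,*
$$\operatorname{rank}B_k\le(s-1)^k,\qquad\|B_k\|_F^2\le4\Big(\frac{s-1}{4s}\Big)^k.$$
*Consequently, $d(\delta)\le6s\,\delta^{-p}$ for $0<\delta\le1$.*

*Proof.* The first two bounds are trivial for $k=0$, and otherwise follow from Lemma 3.4 and from Lemma 3.2 with $E=b$.

Let $k_*$ be the largest integer with $(4s)^{k_*}\le\delta^{-2}$. By (1.4),
$$(s-1)^{k_*}\le\delta^{-p}<(s-1)^{k_*+1}. \tag{3.4}$$
The matrices with $k\le k_*$ have at most $2(s-1)^{k_*}$ nonzero singular values in total. The others contribute to $d(\delta)$ at most
$$\delta^{-2}\sum_{k>k_*}\|B_k\|_F^2\le\frac{16}3\,\delta^{-2}\Big(\frac{s-1}{4s}\Big)^{k_*+1}\le\frac{16}3(s-1)^{k_*+1}.$$
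Adding the two contributions and using (3.4) completes the proof. ∎

Thus the root mean square of the $(s-1)^k$ leading singular values of $B_k$ is at most $2(4s)^{-k/2}$. We show next that all of them can be arbitrarily close to $\sqrt2\,(4s)^{-k/2}$.

## 4. Extremal Material Patterns

In this section, we construct partitions for which the Chebyshev vectors are almost orthogonal on each material. The construction is carried out on the torus and then transferred to $\Omega$.

### 4.1. Independence constants

We first define the quantity that the construction is designed to increase.

**Definition 4.1.** Let $u=(u_\alpha)$ be a family of square integrable vector fields, or of $2\times2$ matrix fields, on a set $E$. We denote by $\lambda_k(u,E)$ the largest $\lambda\ge0$ such that
$$\Big\|\sum_{|\alpha|\le k}u_\alpha F_\alpha\Big\|_{L^2(E)}^2\ge\lambda\sum_{|\alpha|=k}|F_\alpha|^2$$
for all coefficients $F_\alpha$. These are scalars for vector fields, and vectors in $\mathbb R^2$ for matrix fields.

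The left-hand side is a quadratic form in $F$, which we call the *Gram form*. Enlarging $E$ does not decrease $\lambda_k$.

**Lemma 4.2.** *Assume that $\lambda_l(u,E)>0$ for all $l\le k$, and that the Gram forms of $(u^N,E^N)$ converge to that of $(u,E)$. Then $\lambda_k(u^N,E^N)\to\lambda_k(u,E)$.*

*Proof.* By considering the longest words with a nonzero coefficient, we see that the limit form is positive definite. Hence, for every $\eta>0$, the $N$th form eventually lies between $1-\eta$ and $1+\eta$ times the limit form. ∎

### 4.2. Oscillating patterns

Let $Y=\mathbb R^2/\mathbb Z^2$. Let $R_Y$ be the Fourier multiplier on vector fields with symbol $2\xi\xi^T/|\xi|^2-I$ for $\xi\ne0$, and $0$ for $\xi=0$. It is an isometry on fields of mean zero. Let $R_\Omega$ be the reflection $R$ of the continuous problem. For both $X=Y$ and $X=\Omega$,
$$\operatorname{div}(R_Xu-u)=0,\qquad\operatorname{curl}(R_Xu+u)=0. \tag{4.1}$$

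The operator $R_Y$ is bounded on $L^4$, because the periodic Riesz transforms are bounded on $L^q$ for $1<q<\infty$ [11, Chapter VII]. The same holds for $R_\Omega$, since odd reflection turns the Dirichlet problem on a square into a periodic problem. Moreover, $b\in H^1(\Omega)\subset L^4(\Omega)$.

A *pattern* is a measurable partition $Y_1,\dots,Y_s$ of $Y$. It is *balanced* if $|Y_i|=1/s$ for all $i$. For a given pattern, we regard $h_\nu$ as the function equal to $h_\nu(i)$ on $Y_i$, and define matrix fields and constants by
$$W_\emptyset=I_{2\times2},\qquad W_{\nu\alpha}=R_Y(h_\nu W_\alpha),\qquad c_k=s\min_i\lambda_k(W,Y_i).$$
Here $R_Y$ acts on each column. A balanced pattern has $c_0=1$.

The next lemma describes the effect of filling an open set with a rapidly oscillating pattern. It is a two-scale argument in the spirit of [1]. No assumption is made on the partition outside that set.

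**Lemma 4.3.** *Let $X\in\{Y,\Omega\}$, let $G\subset X$ be open, and fix a pattern. For a sequence of integers $N\to\infty$, let $(X_i^N)$ be partitions of $X$. Assume that on each compact subset of $G$, for large $N$, we have $x\in X_i^N$ if and only if $Nx\in Y_i$.*

*Let $u^N_\emptyset=\bar u_\emptyset\in L^4(X)$ be fixed, and let $u^N_{\nu\alpha}=R_X(h_\nu^Nu^N_\alpha)$, where $h^N_\nu=h_\nu(i)$ on $X^N_i$. Assume that $u^N_\alpha\rightharpoonup\bar u_\alpha$ in $L^4(X)$ for every $\alpha$, and put*
$$U_\alpha(x,y)=\sum_{\alpha=\beta\gamma}W_\beta(y)\,\bar u_\gamma(x).$$
*If $\lambda_l(U,G\times Y_i)>0$ for all $l\le k$, then*
$$\liminf_{N\to\infty}\lambda_k(u^N,X_i^N)\ge\lambda_k(U,G\times Y_i).$$

Each sequence $u_\alpha^N$ is bounded in $L^4$, so the weak limits always exist along a subsequence.

*Proof.* We show by induction on $|\alpha|$ that
$$u^N_\alpha(x)-U_\alpha(x,Nx)\to0\quad\text{in }L^2_{\rm loc}(G). \tag{4.2}$$
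It suffices to treat vector fields, and the case $\alpha=\emptyset$ is trivial. If (4.2) holds for $\alpha$, then
$$h^N_\nu u^N_\alpha=\sum_{\alpha=\beta\gamma}(h_\nu W_\beta)(Nx)\,\bar u_\gamma+e^N,\qquad e^N\to0\text{ in }L^2_{\rm loc}(G).$$
The remainder for the word $\nu\alpha$ is
$$r^N=u^N_{\nu\alpha}-\bar u_{\nu\alpha}-\sum_{\alpha=\beta\gamma}W_{\nu\beta}(Nx)\,\bar u_\gamma .$$
It tends weakly to zero in $L^2$, because each $W_{\nu\beta}$ has mean zero. By (4.1),
$$\begin{aligned}
\operatorname{div}r^N&=\operatorname{div}(e^N-\bar u_{\nu\alpha})+\sum_{\alpha=\beta\gamma}\operatorname{div}\big[(h_\nu W_\beta-W_{\nu\beta})(Nx)\,\bar u_\gamma\big],\\
\operatorname{curl}r^N&=-\operatorname{curl}(e^N+\bar u_{\nu\alpha})-\sum_{\alpha=\beta\gamma}\operatorname{curl}\big[(h_\nu W_\beta+W_{\nu\beta})(Nx)\,\bar u_\gamma\big].
\end{aligned}$$

By (4.1) on $Y$, the columns of $h_\nu W_\beta-W_{\nu\beta}$ are divergence-free, and those of $h_\nu W_\beta+W_{\nu\beta}$ are curl-free. For smooth $\bar u_\gamma$, the terms in the two sums are therefore bounded in $L^2$, and hence precompact in $H^{-1}_{\rm loc}(G)$. Precompactness extends to all $\bar u_\gamma\in L^4$ by approximation, since the oscillating factors are uniformly bounded in $L^4$.

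Now let $\varphi\in C_c^\infty(G)$. The sequences $\varphi r^N$, $\operatorname{div}(\varphi r^N)$, and $\operatorname{curl}(\varphi r^N)$ are precompact in $H^{-1}$ and tend weakly to zero, so they tend to zero in $H^{-1}$. By Plancherel's theorem, the sum of their squared $H^{-1}$ norms is $\|\varphi r^N\|_{L^2}^2$. This proves (4.2).

Let $G'\subset G$ be compact. Rescaled periodic $L^2$ functions converge weakly to their means. Thus (4.2) shows that the Gram forms of $(u^N,G'\cap X_i^N)$ converge to that of $(U,G'\times Y_i)$. The latter converges to the Gram form of $(U,G\times Y_i)$ as $G'$ exhausts $G$. Two applications of Lemma 4.2 and the monotonicity of $\lambda_k$ complete the proof. ∎

To estimate $\lambda_k(U,G\times Y_i)$, we collect the terms with the same factor $W_\beta$:
$$\sum_{|\alpha|\le k}U_\alpha F_\alpha=\sum_{|\beta|\le k}W_\beta(y)Z_\beta(x),\qquad Z_\beta=\sum_{|\gamma|\le k-|\beta|}\bar u_\gamma F_{\beta\gamma}. \tag{4.3}$$

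### 4.3. Insertion of discs

The construction rests on one property of discs. The reflection moves a field that is constant on a small disc, and zero elsewhere, almost entirely out of that disc.

**Lemma 4.4.** *For every $\eta\in(0,1)$, there are $\varepsilon\in(0,1)$ and disjoint closed discs $D_1,\dots,D_s\subset Y$, each of area $\varepsilon/s$, with the following property. Let $G=Y\setminus\bigcup_iD_i$ and $H_\nu=R_Y\big(\sum_ih_\nu(i)1_{D_i}I_{2\times2}\big)$. Then*
$$\int_G\Big|F_0+\sum_{\nu=1}^{s-1}H_\nu F_\nu\Big|^2\ge(1-\eta)\,\varepsilon\sum_{\nu=1}^{s-1}|F_\nu|^2\qquad\text{for all }F_0,\dots,F_{s-1}\in\mathbb R^2.$$

*Proof.* Fix distinct centres $y_i$. Assume that $\sum_{\nu\ge1}|F_\nu|^2=1$, and put $v=\sum_\nu H_\nu F_\nu$. By (3.1), $v$ is the image under $R_Y$ of a field with mean zero and squared norm $\varepsilon$. Hence $\int_Yv=0$ and $\int_Y|v|^2=\varepsilon$.

Let $\Gamma$ be the periodic Green function, $\Delta\Gamma=\delta_0-1$, and let $\phi_i=\Gamma*1_{D_i}$. Then
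$$R_Y(1_{D_i}I_{2\times2})=2\nabla^2\phi_i-(\Delta\phi_i)I_{2\times2}. \tag{4.4}$$
The function $\Gamma$ is smooth away from $0$, and near $0$ it differs from $(2\pi)^{-1}\log|y|$ by a smooth function. Inside $D_i$, the logarithmic potential of $D_i$ equals $|y-y_i|^2/4$ plus a constant, and it contributes zero to (4.4). All other contributions on the discs are integrals of a bounded kernel over a set of area $\varepsilon/s$. Therefore $|v|\le C\varepsilon$ on $\bigcup_iD_i$ for small $\varepsilon$, with $C$ independent of $\varepsilon$ and $F$.

It follows that $\int_G|v|^2\ge\varepsilon-C^2\varepsilon^3$ and $|\int_Gv|\le C\varepsilon^2$. Minimising over $F_0$ gives
$$\int_G|F_0+v|^2\ge\varepsilon-C^2\varepsilon^3-\frac{C^2\varepsilon^4}{1-\varepsilon},$$
and it remains to choose $\varepsilon$ small. ∎

**Lemma 4.5.** *For every $K\in\mathbb N$ and $\theta\in(0,1)$, there is a pattern with $c_k>\theta$ for all $k\le K$, whose sets $Y_i$ are unions of cells of a uniform square grid.*

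*Proof.* Fix $\eta$ with $(1-\eta)^K>\theta$, and take $\varepsilon$, $D_i$, and $G$ from Lemma 4.4.

*One insertion step.* Start from a balanced pattern with constants $c_k$. For each $N$, we form a new pattern as follows. The disc $D_i$ receives material $i$. Each cell of the grid of width $1/N$ that is contained in $G$ receives a scaled copy of the old pattern. The rest of $G$ is divided into $s$ parts of equal area, one for each material. The new patterns are balanced.

Apply Lemma 4.3 along a subsequence, with $X=Y$ and $\bar u_\emptyset=I_{2\times2}$. Because the old pattern is balanced, $h_\nu^N\rightharpoonup\sum_ih_\nu(i)1_{D_i}$, and so $\bar u_\nu=H_\nu$. For $k\ge1$, the coefficients in (4.3) thus satisfy
$$Z_\beta=F_\beta\quad\text{if }|\beta|=k,\qquad Z_\beta=F_\beta+\sum_\nu H_\nu F_{\beta\nu}\quad\text{if }|\beta|=k-1.$$

Split each $Z_\beta$ into its mean over $G$ and a remainder. This splits (4.3) into two parts that are orthogonal in $L^2(G\times Y_i)$. Write $|F|^2=\sum_{|\alpha|=k}|F_\alpha|^2$. By the definition of $c_k$, the first part has squared norm at least $(1-\varepsilon)c_k|F|^2/s$.

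The second part contains no words of length $k$. We apply the definition of $c_{k-1}$ at each $x\in G$, and then Lemma 4.4 to each $\beta$ of length $k-1$. This bounds its squared norm below by $(1-\eta)\varepsilon c_{k-1}|F|^2/s$. Hence
$$s\,\lambda_k(U,G\times Y_i)\ge(1-\varepsilon)c_k+(1-\eta)\varepsilon\,c_{k-1}\qquad\text{for }k\ge1. \tag{4.5}$$
In addition, $s\lambda_0(U,G\times Y_i)=1-\varepsilon>0$.

*Iteration.* Define
$$\pi_{t,k}=(1-\eta)^k\sum_{l=k}^t\binom tl\varepsilon^l(1-\varepsilon)^{t-l}.$$
Then $\pi_{t,0}=1$, and $\pi_{t,k}>0$ exactly when $k\le t$. For $k\ge1$,
$$\pi_{t+1,k}=(1-\varepsilon)\pi_{t,k}+(1-\eta)\varepsilon\,\pi_{t,k-1}.$$

We claim that for every $t\ge0$ and $\kappa\in(0,1)$, some balanced pattern has $c_k\ge\kappa\pi_{t,k}$ for all $k$. Any balanced pattern works for $t=0$. Given such a pattern for $t$, the right-hand side of (4.5) is at least $\kappa\pi_{t+1,k}>0$ for $1\le k\le t+1$. By Lemma 4.3, one of the new patterns has $c_k\ge\kappa^2\pi_{t+1,k}$ for these $k$. The inequality is trivial for the other $k$. Since $\kappa$ is arbitrary, the claim follows.

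As $t\to\infty$, we have $\pi_{t,k}\to(1-\eta)^k$. Hence some pattern has $c_k>\theta$ for all $k\le K$.

*Passage to a grid.* Approximate this pattern in measure by patterns made of grid cells. The corresponding multiplication operators converge strongly on $L^2$, so the fields $W_\alpha$ and their Gram forms converge. By Lemma 4.2, the strict inequalities persist. ∎

### 4.4. Lower bounds

We now return to the Chebyshev vectors $w=(w_\alpha)$ of the continuous problem.

**Lemma 4.6.** *Let a pattern have $c_k>\theta>0$ for all $k\le K$, and let $G\subset\Omega$ be open and nonempty. For all sufficiently large $N$, every partition of $\Omega$ with $\Omega_i\cap G=\{x\in G:Nx\in Y_i\}$ satisfies*
$$\lambda_k(w,\Omega_i)>\frac\theta s\int_G|b|^2\qquad\text{for all }k\le K\text{ and all }i.$$

*Proof.* The field $b$ does not depend on the partition. We have $\int_G|b|^2>0$, because $\operatorname{div}b=-f\ne0$. Suppose that the claim fails along a sequence $N\to\infty$. Pass to a subsequence on which it fails for the same $k$ and $i$, and on which the weak limits of Lemma 4.3 exist, with $X=\Omega$ and $\bar u_\emptyset=b$.

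In (4.3), the longest words have $Z_\beta=bF_\beta$. Applying the definition of $c_l$ at each $x\in G$ gives
$$\lambda_l(U,G\times Y_i)\ge\frac{c_l}s\int_G|b|^2\qquad\text{for all }l\le K.$$
Lemma 4.3 now yields a contradiction. ∎

**Theorem 4.7.** *There is a sequence of checkerboard problems along which*
$$\langle\chi_iw_\alpha,w_\beta\rangle\to\frac{\delta_{\alpha\beta}}s\qquad\text{for all }i,\alpha,\beta. \tag{4.6}$$
*For each fixed $k\ge1$, the matrix $B_k$ eventually has exactly $(s-1)^k$ nonzero singular values, and all of them converge to $\sqrt2\,(4s)^{-k/2}$. In particular, for $0<\delta\le1$,*
$$\frac1s\,\delta^{-p}\le\sup d(\delta)\le6s\,\delta^{-p},$$
*whether the supremum is taken over checkerboard problems or over all systems satisfying (1.1).*

*Proof.* Let $K\ge2$. Lemmas 4.5 and 4.6, with $G=\Omega$, give a checkerboard partition whose continuous problem satisfies
$$\lambda_k(w,\Omega_i)>\frac{1-1/K}s\qquad\text{for all }k\le K\text{ and all }i. \tag{4.7}$$
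As the mesh is refined, the finite element projections converge strongly to $P$, and the discrete right-hand sides converge to $b$. Hence the Chebyshev vectors converge. By Lemma 4.2, (4.7) holds for some checkerboard problem, which we take as the $K$th member of the sequence.

Fix $k$. For $|\alpha|=k$, write $\chi_iw_\alpha=r_{i\alpha}+t_{i\alpha}$, where $t_{i\alpha}$ is the orthogonal projection onto $\operatorname{span}\{\chi_iw_\beta:|\beta|<k\}$. Let $M_i$ be the Gram matrix of the $(s-1)^k$ vectors $r_{i\alpha}$. For $K\ge k$, (4.7) and (3.2) give
$$M_i\ge\frac{1-1/K}s\,I,\qquad\sum_i\operatorname{tr}M_i+\sum_{i,\alpha}\|t_{i\alpha}\|^2=(s-1)^k.$$
As $K\to\infty$, these relations force $M_i\to I/s$ and $\|t_{i\alpha}\|\to0$. The vectors $w_\beta$ are bounded by (3.2), so (4.6) follows.

By (3.1), (3.2), and (4.6),
$$\langle Pw_{\nu\alpha},Pw_\beta\rangle=\tfrac12\langle w_{\nu\alpha}+h_\nu w_\alpha,w_\beta\rangle\to\tfrac12\delta_{\nu\alpha,\beta}. \tag{4.8}$$
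The Gram matrix of $(Pw_\alpha)_{|\alpha|\le k}$ therefore tends to $\operatorname{diag}(1,\frac12,\dots,\frac12)$. The Gram matrix of $((I-\Pi_k)Pw_\alpha)_{|\alpha|=k}$ is a Schur complement of it, and tends to $I/2$. Lemma 3.4 gives the claim on the singular values.

Finally, let $k_*$ be as in (3.4), so that $(4s)^{-k_*/2}\ge\delta$. Eventually, $B_{k_*}$ has $(s-1)^{k_*}\ge\delta^{-p}/s$ singular values that are at least $\delta$. The upper bound is Theorem 3.5. ∎

**Remark 4.8.** The materials can be made connected. By Lemma 4.2, (4.7) survives a change of the partition on a set of small area. First shrink all cells slightly. Then repeatedly join two components of the same material $i<s$ by a thin channel through the gaps. The components remain disjoint closed topological discs, so the gaps remain connected. When each material $i<s$ is connected, assign the rest of $\Omega$ to material $s$. All of this can be done on a finer grid.

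In Theorem 4.7, the geometry changes with $\delta$. Exponential decay also fails when its constants are allowed to depend on the geometry.

**Theorem 4.9.** *Let $\omega_k>0$ be any sequence tending to zero. There is a partition of $\Omega$ with the following properties. Outside each disc centred at the origin, its interfaces consist of finitely many line segments. For its continuous problem and all large $k$, the matrix $B_k$ has $(s-1)^k$ singular values that are at least $\omega_k(4s)^{-k/2}$.*

*For $\omega_k=1/k$, this partition satisfies*
$$\lim_{\delta\to0}\frac{\log d(\delta)}{\log(1/\delta)}=p.$$

*Proof.* For $l\ge1$, let $G_l=(2^{-l},2^{1-l})^2$ and $b_l=\|b\|_{L^2(G_l)}>0$. Choose $K_1<K_2<\cdots$ such that $\omega_k\le b_{l+1}/2$ for all $k>K_l$. Fill $G_l$ according to Lemmas 4.5 and 4.6, with $K=K_l$ and $\theta=1/4$. Give the rest of $\Omega$ to material 1. The choices on different squares do not interfere, because Lemma 4.6 is uniform in the partition outside $G$.

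For $l\ge2$ and $K_{l-1}<k\le K_l$, we obtain $\lambda_k(w,\Omega_i)\ge b_l^2/(4s)\ge\omega_k^2/s$. Let $|\alpha|=k$. By (3.2) and (3.3), the vector $(I-\Pi_k)Pw_\alpha$ equals, on each $\Omega_i$, $w_\alpha/2$ plus a combination of the $w_\beta$ with $|\beta|<k$. Hence
$$\Big\|\sum_{|\alpha|=k}F_\alpha(I-\Pi_k)Pw_\alpha\Big\|^2\ge\frac14\sum_i\lambda_k(w,\Omega_i)\sum_{|\alpha|=k}F_\alpha^2\ge\frac{\omega_k^2}4\sum_{|\alpha|=k}F_\alpha^2 .$$
Lemma 3.4 gives the bound on the singular values.

For $\omega_k=1/k$ and small $\delta$, take the largest $k$ with $k^{-1}(4s)^{-k/2}\ge\delta$. Then $d(\delta)\ge(s-1)^k=\delta^{-p+o(1)}$, and Theorem 3.5 gives the matching upper bound. ∎

For the partition with $\omega_k=1/k$, the $r$th singular value of $B_k$ admits no bound of the form $C^k\exp(-cr^t)$ with $C,c,t>0$ independent of $k$ and $r$. To see this, take $r=(s-1)^k$.

## 5. Computational considerations

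In practice the exact projections $\Pi_k$ are not available, because truncation changes the subspaces. In this section, we show that the lower bound carries over to the truncated methods. We use a constant tolerance, as in the numerical examples of [2].

**Definition 5.1.** Let $\delta>0$, $V_1=\operatorname{span}\{b\}$, and $\widehat X_0=b$. For $k\ge1$, let $Q_k$ be the orthogonal projection onto $V_k$. The four *truncated methods* use, respectively,

- (a) $X_k=L_k$,
- (b) $X_k=(I-Q_k)L_k$,
- (c) $X_k=L(\widehat X_{k-1})$,
- (d) $X_k=(I-Q_k)L(\widehat X_{k-1})$.

In each case, $\widehat X_k$ is obtained from $X_k$ by setting the singular values below $\delta$ to zero, and $V_{k+1}=V_k+\operatorname{range}\widehat X_k$.

Methods (a) and (c) produce the spaces $CK^1_j$ and $CK^2_j$ of [2, Section 3]. Methods (b) and (d) are the algorithms of [2, Section 4]. Dropping the right singular vectors, as is done there, does not change the subspaces. The treatment of singular values equal to $\delta$ plays no role below. By induction, $V_k\subset CK_k$, and the columns of $X_k$ and $\widehat X_k$ lie in $CK_{k+1}$.

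First, a small tolerance forces a large dimension.

**Lemma 5.2.** *Assume that, for $1\le l\le k$, the matrix $B_l$ has $(s-1)^l$ nonzero singular values, all greater than $3\delta$. Then $\dim V_{k+1}\ge(s-1)^k$ for each truncated method.*

*Proof.* For (a), the singular values of $L_k$ are at least those of $B_k$.

For (b) and (d), suppose that $V_l=CK_l$ and $\widehat X_{l-1}=B_{l-1}$, as is the case for $l=1$. The columns of $L_l-L(B_{l-1})$ lie in $CK_l$, so $X_l=B_l$ in both methods. Nothing is discarded, and hence $\widehat X_l=B_l$ and $V_{l+1}=CK_{l+1}$. The claim follows by induction.

For (c), let $E_l=X_l-\widehat X_l$. Then $\|E_l\|_2\le\delta$ and $L_k-\widehat X_k=\sum_{l=1}^kL^{k-l}(E_l)$. By Lemma 3.2,
$$\|B_k-(I-\Pi_k)\widehat X_k\|_2\le\delta+\sum_{t\ge1}2^{1-t}\delta=3\delta.$$
Therefore $\widehat X_k$ has rank at least $(s-1)^k$. ∎

The next lemma will show that a larger tolerance stops the methods early. Put
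$$\mu_s=\frac12+\frac{\sqrt{s-1}}s,$$
and note that $\mu_s<1$ because $s\ge3$.

**Lemma 5.3.** *Fix $J\ge1$ and $\mu>\mu_s$. Along the sequence of Theorem 4.7, eventually*
$$\sum_i\|A_iv\|^2\le\mu\|v\|^2\qquad\text{for all }v\in CK_J.$$

*Proof.* Write $v\in CK_{J+1}$ as $v=F_\emptyset b+2\sum_{1\le|\alpha|\le J}F_\alpha Pw_\alpha$, and set $F_\alpha=0$ for longer words. Let $t^2=\sum_{\alpha\ne\emptyset}F_\alpha^2$ and $r^2=F_\emptyset^2+t^2$, with $r\ge t\ge0$. By (4.8), the quadratic form $\|v\|^2$ tends to the positive definite form $r^2+t^2$. By (3.2), (4.6), and (3.1), the form $\|\chi_iv\|^2$ tends to
$$\frac1s\sum_\beta\Big(F_\beta+\sum_\nu h_\nu(i)F_{\nu\beta}\Big)^2\le\frac{(r+\vartheta t)^2}s,\qquad\vartheta=\sqrt{s-1}.$$
Since $r\ge t$ and $\vartheta\ge1$,
$$(r+\vartheta t)^2\le(1+\vartheta)(r^2+\vartheta t^2)\le\tfrac12(1+\vartheta)^2(r^2+t^2)=s\mu_s(r^2+t^2).$$
Thus, eventually, $\|\chi_iv\|^2\le\mu\|v\|^2$ for all $v\in CK_{J+1}$ and all $i$.

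If $v\in CK_J$, then $A_iv\in CK_{J+1}$, and so
$$\|A_iv\|^2=\langle\chi_iv,\chi_iA_iv\rangle\le\sqrt\mu\,\|\chi_iv\|\,\|A_iv\|.$$
Hence $\|A_iv\|^2\le\mu\|\chi_iv\|^2$. Summing over $i$ completes the proof. ∎

It remains to bound the error caused by stopping early. Let $\sigma^*\in S$ have $\lfloor s/2\rfloor$ entries equal to $1$ and $\lfloor s/2\rfloor$ entries equal to $a$. If $s$ is odd, let the remaining entry be $\sqrt a$. Put
$$\rho_*=\rho\sqrt{2\lfloor s/2\rfloor/s}.$$

**Lemma 5.4.** *For every fixed $J\ge1$, the sequence of Theorem 4.7 satisfies $\liminf e(CK_J,\sigma^*)\ge\rho_*^J$.*

*Proof.* We use the expansion of Eyre and Milton [6]. Define $z\in\mathbb R^s$ by $z_i=(\sqrt a-\sigma_i^*)/(\sqrt a+\sigma_i^*)$. Then
$$|z_i|\le\rho,\qquad\sum_iz_i=0,\qquad\frac1s\sum_iz_i^2=\rho_*^2,\qquad\sigma_i^*(1+z_i)=\sqrt a\,(1-z_i).$$
Let $y=\sum_{k\ge0}(Rz)^kb$. The $k$th term has norm at most $\rho^k$, so the series converges uniformly along the sequence of problems. From $y=b+Rzy$ we get $zy=Ry-b$. Hence
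$$(1+z)y=2Py-b\in\mathcal V,\qquad P(1-z)y=b.$$
These identities show that $x(\sigma^*)=a^{-1/2}(1+z)y$.

Write $z=\sum_\nu\zeta_\nu h_\nu$, where $\sum_\nu\zeta_\nu^2=\rho_*^2$. Then $(Rz)^kb$ is a combination of the $w_\alpha$ with $|\alpha|=k$, and the squares of its coefficients sum to $\rho_*^{2k}$. By (4.6),
$$\|x(\sigma^*)\|^2_{A(\sigma^*)}=\langle b,x(\sigma^*)\rangle=a^{-1/2}\big(2\langle b,y\rangle-1\big)\to a^{-1/2}.$$

Let $\Delta_i$ be the distance from $\chi_iy$ to $\operatorname{span}\{\chi_iw_\alpha:|\alpha|<J\}$. Again by (4.6), $\Delta_i^2\to s^{-1}\sum_{k\ge J}\rho_*^{2k}$. For every $v\in CK_J$, (3.3) gives
$$\|x(\sigma^*)-v\|_{A(\sigma^*)}^2\ge\sum_i\frac{\sigma_i^*(1+z_i)^2}a\,\Delta_i^2=a^{-1/2}\sum_i(1-z_i^2)\Delta_i^2.$$
The right-hand side tends to $a^{-1/2}\rho_*^{2J}$. ∎

The three lemmas combine into the following lower bound.

**Theorem 5.5.** *Let $s\ge3$, $a>1$, and*
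$$q=\frac{\log(4s)\,\log(1/\rho_*)}{\log(s-1)\,\log(1/\mu_s)}.$$
*There is a constant $c=c(s,a)>0$ such that, for every integer $m\ge1$, some checkerboard problem has the following property. For each of the four truncated methods, every constant tolerance $\delta>0$, and every order $j$,*
$$\dim V_j\le m\quad\Longrightarrow\quad e(V_j,\sigma^*)\ge c\,m^{-q}.$$
*For the same problem, another subspace of dimension at most $m$ has error at most $2\rho^{\lfloor m^{1/(s-1)}\rfloor}$ for all $\sigma\in S$.*

*Proof.* Let $k$ be the least integer with $(s-1)^k>m$, and put $\tau=\frac13(4s)^{-k/2}$. Let $J$ be the least integer with $\mu_s^{J/2}<\tau$. Then $J>k$. Choose $\mu>\mu_s$ with $\mu^{J/2}<\tau$. By Theorem 4.7 and Lemmas 5.3 and 5.4, there is a checkerboard problem such that:

- for $1\le l\le k$, the matrix $B_l$ has $(s-1)^l$ nonzero singular values, all greater than $3\tau$;
- $\sum_i\|A_iv\|^2\le\mu\|v\|^2$ for all $v\in CK_J$;
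- $e(CK_J,\sigma^*)\ge\rho_*^J/2$.

Suppose that $\dim V_j\le m$. We claim that $V_j\subset CK_J$. This is clear if $j\le k$. If $j>k$, Lemma 5.2 forces $\delta>\tau$.

Projection and truncation do not increase the Frobenius norm. By the second property, each of the first $J$ applications of $L$ multiplies that norm by at most $\sqrt\mu$. Later applications do not increase it, since $\sum_iA_i^2\le I$. Hence
$$\|X_l\|_F\le\mu^{J/2}<\delta\qquad\text{for all }l\ge J.$$
No vector is added at these steps, which proves the claim.

It follows that $e(V_j,\sigma^*)\ge\rho_*^J/2$. The inequalities
$$J\le1+\frac{k\log(4s)+\log9}{\log(1/\mu_s)},\qquad k\le1+\frac{\log m}{\log(s-1)}$$
give the stated lower bound. The last assertion is (2.4). ∎

**Remark 5.6.** An algebraic rate is always achievable. For a fixed problem and order, a sufficiently small tolerance gives $V_j=CK_j$. This space has dimension at most $(s-1)^j$ by Theorem 3.5, and error at most $2\rho^j$ by (2.3). The best worst-case exponent therefore lies between $\log(1/\rho)/\log(s-1)$ and $q$. For fixed even $s$, both numbers are of order $a^{-1/2}$ as $a\to\infty$. We do not claim that $q$ is optimal.

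## 6. Conclusions

For $s\ge3$ positive semidefinite terms that sum to the identity, the worst-case number of singular values above $\delta$ in the exactly projected linearisation matrices is of order $\delta^{-p}$, with $p=2\log(s-1)/\log(4s)$. Planar diffusion with constant load already realises this order, so any proof of exponential decay must restrict the geometry. For the truncated methods with constant tolerance, reaching an error $\epsilon$ can require a dimension that grows as a power of $1/\epsilon$. Summing over the orderings of each product, as in (2.4), requires only $O(\log^{s-1}(1/\epsilon))$ basis vectors.

Three questions remain. Our construction gives no estimate for the number of cells that it needs. Theorem 3.5 concerns exact projections, and does not bound the dimension produced by the truncated methods from above. Finally, Theorem 5.5 does not cover tolerances that are adapted to each step.
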